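# SHARP GROWTH CONDITIONS FOR THE CONSISTENCY OF RIDGE FUNCTION FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frouin and Pelletier proved that truncated least-squares ridge function fields are strongly consistent for bounded data, under a growth condition on six tuning parameters. We prove strong consistency under a weaker growth condition and for square-integrable responses. Over a wide range of the parameters, the new condition, logarithmic factors included, is also necessary for the conclusion of their theorem. For fully varying fields whose width is polynomial in the number of inner parameters of a neuron, it is necessary up to a power of $\log n$ whatever the other parameters.

*Index Terms* — Varying coefficients, ridge functions, universal consistency, least squares, necessary and sufficient conditions.

*AMS Classification:* 62G08, 62G20.

## 1 Introduction

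In ocean color remote sensing, a marine quantity $Y$ is predicted from a vector $X$ of radiances, and the relation between the two changes with the viewing geometry $T$. In the spirit of Hastie and Tibshirani (1993), Pelletier and Frouin (2006) modeled the regression function by a one-hidden-layer network in $x$ whose weights are functions of $t$. Such a model is called a *ridge function field*.

Its least-squares estimate has six tuning parameters: the number $K_n$ of neurons, the numbers $L_n^a,L_n^b,L_n^c$ of basis functions used for the inner weights, the biases and the outer weights, a bound $\rho_n$ on the outer weights, and a truncation level $\beta_n$. Frouin and Pelletier (2010, Theorem 2.1) proved strong consistency for bounded $(X,T,Y)$ when all six tend to infinity and, for some $\delta>0$,

$$\frac{K_n\beta_n^4(L_n^a+L_n^b+L_n^c)\log(\beta_n\rho_nK_n)}{n}\to0,\qquad \frac{\beta_n^4}{n^{1-\delta}}\to0. \tag{1.1}$$

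They also indicated how boundedness might be relaxed. Similar conditions are classical for ordinary networks (Lugosi and Zeger, 1995; Györfi, Kohler, Krzyżak, and Walk, 2002, Chapter 16). We know of no later improvement of (1.1), and of no converse.

Sharper results are available for simpler models. Relative deviation inequalities lead to a quadratic dependence on the truncation level (Györfi et al., 2002, Chapter 11). For truncated least squares over a linear space, Mourtada, Vaškevičius, and Zhivotovskiy (2021) removed the logarithm from the expected risk. On $\ell_1$ balls, empirical and population norms were compared by Brugiapaglia, Dirksen, Jung, and Rauhut (2021). Burstein, Iosevich, and Krause (2026) saved a logarithm there for Fourier and Hadamard systems, and Błasiok et al. (2019) gave a lower bound. A ridge function field combines a linear part, an $\ell_1$ constraint and a nonlinear dictionary, and none of these results locates its consistency threshold.

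This paper determines that threshold. In the simplest case, $\beta_n^2L_n^c=O(\rho_n^2)$, the conclusion of the Frouin–Pelletier theorem holds *if and only if*

$$\frac{K_n\beta_n^2\,\big[L_n^c+(L_n^a+L_n^b)\log(K_n\rho_n)\big]}{n}\to0, \tag{1.2}$$

and it then holds for every distribution with $\mathbb EY^2<\infty$. Thus an inner parameter costs a logarithm and an outer one does not. For larger $L_n^c$ the threshold takes a different form, and $L_n^c$ may grow exponentially in a power of $n$.

The sufficient condition (Theorem 2.1) and its converse (Theorem 2.2) are stated in Section 2 and proved in Section 3.

## 2 Ridge function fields

Let $(Z_i,Y_i)$, $i\ge1$, be independent copies of $(Z,Y)$, where $Z=(X,T)\in\mathbb R^d\times\mathbb R^p$ has law $\mu$, and let $m(z)=\mathbb E[Y|Z=z]$. Let $\sigma$ be a *squashing function*, that is, nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$. A *basis* is a sequence of continuous functions $\Psi_l:\mathbb R^p\to[-1,1]$ whose span is dense in $\mathcal C(\mathbb R^p)$ for uniform convergence on compact sets. Write $\mathcal T(L)$ for the span of $\Psi_1,\dots,\Psi_L$, and $\mathcal T_\rho(L)$ for the combinations whose coefficients have $\ell_1$ norm at most $\rho$.

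The two families of Frouin and Pelletier have the form

$$\Big\{c_0(t)+\sum_{j=1}^{K_n}c_j(t)\,\sigma\big(g_j(x,t)\big)\ :\ c_j\in\mathcal T_{\rho_n}(L_n^c),\ g_j\in V_n\Big\}.$$

For the family $\mathcal F_n$, the space $V_n$ consists of the functions $\langle a(t),x\rangle+b(t)$ with $a\in\mathcal T(L_n^a)^d$ and $b\in\mathcal T(L_n^b)$, and we set $D=dL_n^a+L_n^b$. For the family $\tilde{\mathcal F}_n$, it consists of the affine functions of $x$, and we set $D=d+1$.

Let $m_n^\dagger$ minimize $n^{-1}\sum_{i\le n}(f(Z_i)-Y_i)^2$ over the chosen family, possibly up to an error $o(1)$. The estimate is $m_n=T_{\beta_n}m_n^\dagger$, where $T_\beta$ truncates to $[-\beta,\beta]$. Throughout, all tuning parameters tend to infinity. The value $\beta_n=\infty$, meaning no truncation, is allowed. We adopt the usual measurability conventions for estimates and suprema.

We drop the index $n$ where possible, and put

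$$M=L_n^c,\qquad A=K\rho,\qquad B=\beta\wedge A,$$

where $\wedge$ denotes the minimum. For an integer $N\ge1$ and $R=NB^2/A^2$, let

$$H(N,A,B)=\begin{cases}B^2N,&R\le1,\\ A^2\log(eR)\,\log\big(e(R\wedge B)\big),&R>1.\end{cases}$$

Consistency is governed by

$$\Gamma_n=\min\Big\{B^2KD\log A+H(KM,A,B),\ \ A^2(D\log A+\log M)\log B\Big\}. \tag{2.1}$$

**Theorem 2.1** *Suppose that $\Gamma_n/n\to0$.*

*(i) For the family $\mathcal F_n$ and every distribution with $\mathbb EY^2<\infty$,*

$$\int(m_n-m)^2d\mu\to0\quad\text{with probability }1. \tag{2.2}$$

*(ii) The same holds for $\tilde{\mathcal F}_n$ whenever the span of the basis is dense in $L_2$ of the law of $T$, in particular whenever $T$ is bounded.*

Call the tuning parameters *admissible* if the conclusion of the Frouin–Pelletier theorem holds for them. This means that (2.2) holds for every squashing function, every basis, every choice of minimizers and every bounded $(X,T,Y)$.

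**Theorem 2.2** *In each of the following cases, the tuning parameters are admissible if and only if $\Gamma_n/n\to0$.*

*(i) The family is $\mathcal F_n$, $\beta=O(\rho)$, and $\log K=O(\log D)$.*

*(ii) The family is $\mathcal F_n$, or $\tilde{\mathcal F}_n$ with $d\ge2$, and $\beta^2M=O(\rho^2)$. The condition is then equivalent to $\beta^2K(M+D\log A)=o(n)$.*

*(iii) The family is $\tilde{\mathcal F}_n$, and $B^2M\ge A^{2+\delta}$ for some $\delta>0$. The condition is then equivalent to $A^2\log M\log B=o(n)$.*

*Moreover, for $\mathcal F_n$ with $\log K=O(\log D)$ and arbitrary $\beta,\rho,M$, admissibility implies $\Gamma_n=o(n\log^7n)$.*

Since $H(N,A,B)\le CB^2N$, condition (1.2) is always sufficient, and it is weaker than (1.1). Theorem 2.1 allows much more. For instance, it applies with $A\le n^{1/4}$, $D\le n^{1/4}$, $M=\lfloor\exp(n^{1/3})\rfloor$ and no truncation.

Theorem 2.2 concerns the same generality as the original theorem. Its counterexamples use $Y=0$, one fixed step function $\sigma$, and an unfavorable basis and exact minimizer. For a particular $\sigma$, basis or rule for breaking ties, weaker conditions may suffice. We do not determine the exact threshold outside cases (i)–(iii).

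## 3 Proofs

We write $[n]=\{1,\dots,n\}$ and $\mathbb P_n$ for the empirical mean. The letters $C,c$ denote positive constants, which are absolute in Sections 3.1 and 3.2.

### 3.1 Technical Lemmas

The following three lemmas compare a truncated sum of squares with a random part of it. The Gaussian perturbation technique in Lemmas 3.1 and 3.3 is that of Audibert and Catoni (2011) and Oliveira (2016). Lemma 3.2 is a one-sided version, for a general bounded dictionary, of the entropic descent of Burstein, Iosevich, and Krause (2026). We prove all three in the form needed here.

Fix $x_1,\dots,x_n\in[-1,1]^N$, $S\ge1$ and $u>0$, and write $w[i]=\langle w,x_i\rangle$. Let $J$ and $J'$ be independent, uniformly distributed subsets of $[n]$. Since $(1+e^{-z})/2\le e^{-z/4}$ on $[0,1]$,

$$\mathbb E\exp\Big(\frac14\sum_{i\le n}z_i-\sum_{i\in J}z_i\Big)\le1\qquad\text{for }z\in[0,1]^n. \tag{3.1}$$

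Put $\Sigma_J=S^{-1}\mathrm{Id}+\sum_{i\in J}x_ix_i^\top$ and $\ell_i=x_i^\top\Sigma_J^{-1}x_i$. Let $\pi_J$ be the centered Gaussian law with covariance $\Sigma_J^{-1}$. Its translate by $w$ has relative entropy $w^\top\Sigma_Jw/2$ with respect to it. Hence the Donsker–Varadhan inequality gives, for bounded $F$ and all $w$,

$$\int F(w+v)\,\pi_J(dv)\le\frac12w^\top\Sigma_Jw+\log\int e^Fd\pi_J. \tag{3.2}$$

**Lemma 3.1** *With probability at least $1-e^{-u}$, for all $w\in\mathbb R^N$,*

$$\sum_{i\le n}\big(w[i]^2+\ell_i\big)\wedge1\le C\big(w^\top\Sigma_Jw+N+u\big).$$

**Proof.** Form $J_0$ by keeping each element of $J$ independently with probability $1/2$. A determinant is affine along every rank-one direction, so

$$\mathbb E[\det\Sigma_{J_0}\mid J]=\det\Big(S^{-1}\mathrm{Id}+\frac12\sum_{i\in J}x_ix_i^\top\Big)\ge2^{-N}\det\Sigma_J.$$

As $\det\Sigma_{J_0}\le\det\Sigma_J$, it follows that $(\det\Sigma_J)^{1/2}\le2^N\mathbb E[(\det\Sigma_{J_0})^{1/2}\mid J]$. Insert this in the density of $\pi_J$. For $F(v)=\frac18\sum_{i\notin J}v[i]^2\wedge1$ we get

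$$\mathbb E\int e^Fd\pi_J\le2^N\,\mathbb E\int\exp\Big(\frac18\sum_{i\notin J_0}v[i]^2\wedge1-\frac12\sum_{i\in J\setminus J_0}v[i]^2\Big)\pi_{J_0}(dv).$$

Given $J_0$, the other indices belong to $J$ independently with probability $1/3$, and $\frac23+\frac13e^{-y/2}\le e^{-(y\wedge1)/8}$ for $y\ge0$. So the right side is at most $2^N$, and $\log\int e^Fd\pi_J\le N+u$ with probability at least $1-e^{-u}$.

Under $\pi_J$, with probability at least $1/7$, we have $v[i]w[i]\ge0$ and $v[i]^2\ge\ell_i$. The left side of (3.2) is therefore at least $\frac1{56}\sum_{i\notin J}(w[i]^2+\ell_i)\wedge1$. Finally, $\sum_{i\in J}(w[i]^2+\ell_i)\le w^\top\Sigma_Jw+N$. □

**Lemma 3.2** *Let $S\le N$, $E\subseteq[n]$ and $\lambda\ge1$. With probability at least $1-e^{-u}$, for all $\|w\|_1\le\sqrt S$,*

$$\sum_{i\in E}w[i]^2\wedge1\le C\Big(\sum_{i\in J}w[i]^2+\lambda S\log\frac{eN}S+|E|e^{-\lambda}+u\Big).$$

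**Proof.** Let $\psi_1(i),\dots,\psi_{2N}(i)$ be the coordinates of $x_i$ and their negatives. For a probability vector $\mathbf q$, put $f_{\mathbf q}=\sqrt S\sum_lq_l\psi_l$. Then $w[\cdot]=f_{\mathbf p}$ for some $\mathbf p$.

Let $s=\lceil S\rceil$, and let $\mathbf q^0$ be proportional to the numbers $\lfloor sp_l\rfloor/s+1/(2N)$, whose sum is at most $2$. The ratio $p_l/q_l^0$ is at most $4$ if $sp_l\ge1$, and at most $4N/s$ otherwise. Thus $\mathrm{KL}(\mathbf p\|\mathbf q^0)\le\log(4N/S)$. As $w$ varies, $\mathbf q^0$ takes at most $Q=\binom{2N+s}s$ values, and $\log Q\le CS\log(eN/S)$.

Starting from $\mathbf q^0$, we update $\mathbf q$ in stages $j=0,1,\dots$. Put $\gamma_j=2^{-j}$ and $\eta_j=\gamma_j/(4\sqrt S)$. In stage $j$, as long as some $i\in E$ and sign $\epsilon$ satisfy $\epsilon(f_{\mathbf p}(i)-f_{\mathbf q}(i))>\gamma_j/4$, multiply each $q_l$ by $e^{\epsilon\eta_j\psi_l(i)}$ and normalize. By Hoeffding's lemma, this lowers $\mathrm{KL}(\mathbf p\|\mathbf q)$ by

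$$\epsilon\eta_j\sum_lp_l\psi_l(i)-\log\sum_lq_le^{\epsilon\eta_j\psi_l(i)}\ge\eta_j^2/2.$$

The numbers $k_j$ of updates in the successive stages therefore satisfy

$$\sum_jk_j\gamma_j^2\le32S\log(4N/S). \tag{3.3}$$

At the end of stage $j$, let $U_j=\{i\in E:|f_{\mathbf q}(i)|\ge\gamma_j/2\}$. Then

$$\{i\in E:|w[i]|\ge\gamma_j\}\subseteq U_j\subseteq\{i:|w[i]|\ge\gamma_j/4\}.$$

The updates commute. So $U_j$ is determined by a code consisting of $\mathbf q^0$ and the multiplicities of the $2(j+1)|E|$ possible updates. If $k$ denotes the total multiplicity of a code, then

$$\sum_{\text{codes}}e^{-\lambda k}\le Q(1-e^{-\lambda})^{-2(j+1)|E|}\le Q\exp\big(4(j+1)|E|e^{-\lambda}\big).$$

By (3.1) and a union bound, with probability at least $1-e^{-u}$, for all $j$ and $w$,

$$\tfrac14|U_j|\le|U_j\cap J|+\lambda(k_0+\dots+k_j)+\log Q+(j+1)\big(4|E|e^{-\lambda}+1\big)+u.$$

Multiply by $\gamma_j^2$ and sum over $j$. The result follows from (3.3) and the inequalities $\sum_j\gamma_j^2\mathbf 1\{|y|\ge\gamma_j\}\ge(y^2\wedge1)/4$ and $\sum_j\gamma_j^2\mathbf 1\{|y|\ge\gamma_j/4\}\le22y^2$. □

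**Lemma 3.3** *Let $1\le B\le A$ and $I=J\cup J'$. With probability at least $1-3e^{-u}$, for all $\|w\|_1\le A$,*

$$\sum_{i\le n}w[i]^2\wedge B^2\le C\Big(\sum_{i\in I}w[i]^2+H(N,A,B)+B^2u+\frac nB\Big).$$

**Proof.** Divide $w$ by $B$ and take $S=A^2/B^2$. Then $\|w\|_1\le\sqrt S$, $R=N/S$, and $w^\top\Sigma_Jw\le1+\sum_{i\in J}w[i]^2$. If $R\le1$, apply Lemma 3.1. If $R>1$ and $R\ge B$, apply Lemma 3.2 with $E=[n]$ and $\lambda=\log(eB^3)$.

Now let $1<R<B$ and $\theta=1/R$. Condition on a set $J$ for which Lemma 3.1 holds. Applied to $0$ and to $w/\sqrt\theta$, that lemma gives

$$\theta\sum_i\ell_i\wedge1\le C(S+u),\qquad\sum_iw[i]^2\wedge\theta\le C\Big(\sum_{i\in J}w[i]^2+S+u\Big). \tag{3.4}$$

Let $E=\{i:\ell_i>\theta^2\}$ and $\lambda=\log(eR^3)$. By (3.4), $|E|e^{-\lambda}\le C(S+u)$. So Lemma 3.2, applied with $J'$, bounds the sum over $E$ as required.

For the other indices, put $\phi(y)=(|y|-\sqrt\theta)_+^2\wedge1$ and

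$$F(v)=\frac14\sum_{i\notin E}\phi(v[i])-\sum_{i\in J'\setminus E}\phi(v[i]).$$

By (3.1), $\log\int e^Fd\pi_J\le u$ with probability at least $1-e^{-u}$. By symmetry, $\int\phi(w[i]+v[i])\pi_J(dv)\ge\phi(w[i])/2$. Also $\phi(y+z)\le2y^2+2z^4/\theta$, and $\int v[i]^4\pi_J(dv)=3\ell_i^2\le3\theta^2\ell_i$ for $i\notin E$. Hence (3.2) yields

$$\frac18\sum_{i\notin E}\phi(w[i])\le2\sum_{i\in J'}w[i]^2+6\theta\sum_{i\notin E}\ell_i+\frac12w^\top\Sigma_Jw+u.$$

We conclude by (3.4) and the inequality $y^2\wedge1\le2(y^2\wedge\theta)+2\phi(y)$. □

### 3.2 Proof of Theorem 2.1

We take $n$ large throughout.

*Step 1: approximation.* Let $\mathcal L$ be the span of the functions $\Psi_l\cdot\sigma(g)$, with $l\ge1$ and $g\in\bigcup_nV_n$. Each element of $\mathcal L$ is bounded and belongs to the family for all large $n$. To see that $\mathcal L$ is dense in $L_2(\mu)$, let $h$ be orthogonal to it.

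For $\mathcal F_n$, let $g$ be affine in $(x,t)$ with $\mu(g=0)=0$. Choose $g_k\in\bigcup_nV_n$ within $1/k$ of $g$ on the ball of radius $k$. Then $\sigma(kg_k)\to\mathbf 1\{g>0\}$ almost everywhere, so $\int_{\{g>0\}}h\Psi_l\,d\mu=0$. In each direction only countably many offsets are excluded. Thus all one-dimensional projections of the signed measure $h\Psi_l\,d\mu$ vanish, and so does its Fourier transform. The $\Psi_l$ have no common zero, hence $h=0$.

For $\tilde{\mathcal F}_n$, the same argument gives $\int h\Psi_l(t)\mathbf 1_F(x)\,d\mu=0$ for every Borel set $F$. By the density assumption, $\Psi_l$ may be replaced by any indicator, and again $h=0$.

*Step 2: reduction to $\ell_1$ balls.* The difference of two fields belongs to

$$\mathcal G_n=\Big\{\sum_{j\le4K}\sum_{l\le M}w_{jl}\Psi_l\varphi_j\ :\ \|w\|_1\le4A,\ \varphi_j\in\sigma(V_n)\cup\{1\}\Big\}.$$

We use the following bound (Györfi et al., 2002, Theorems 9.4 and 9.5 and Lemma 16.3). For any squashing function $\sigma$, any function space $V$ of dimension at most $D$, and $0<\varepsilon<1/4$, the class $\sigma(V)$ contains an $L_1(\mathbb P_n)$ $\varepsilon$-cover of itself of size at most

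$$3(3e/\varepsilon)^{2(D+1)}. \tag{3.5}$$

Take $\varepsilon=A^{-3}$ and replace each $\varphi_j$ by an element of the cover or by $1$. This moves a member of $\mathcal G_n$ by at most $4/\sqrt A$ in $L_2(\mathbb P_n)$. Up to this error, the restriction of $\mathcal G_n$ to the sample is contained both

(a) in a union of $e^{CKD\log A}$ sets of the form $\{w[\cdot]:\|w\|_1\le4A\}$ with $N=4KM$, and

(b) in a single set of this form with $N\le MA^{CD}$.

*Step 3: from the empirical norm to the population norm.* We have $H(4KM,4A,2B)\le32H(KM,A,B)$ and $H(N,4A,2B)\le CA^2\log(eN)\log B$. Take $I$ independent of the sample and apply Lemma 3.3 conditionally on the sample. Use (a) with a union bound, or (b), according to which term attains the minimum in (2.1). With

$$\Delta_n=\Gamma_n+B^2\log n+n/B,$$

we obtain, with probability at least $1-3n^{-2}$,

$$\sum_{i\le n}f(Z_i)^2\wedge4B^2\le C_1\Big(\sum_{i\in I}f(Z_i)^2+\Delta_n\Big)\quad\text{for all }f\in\mathcal G_n. \tag{3.6}$$

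Here $\Delta_n=o(n)$. Indeed $\Gamma_n\ge B^2\log B$, and distinguishing whether $B\le n^{1/4}$ gives $B^2\log n\le\sqrt n\log n+4\Gamma_n$.

Let $C_2=\max(16C_1,256)$, and let $\mathcal E$ be the event that some $f\in\mathcal G_n$ satisfies

$$n\int f^2\wedge4B^2\,d\mu>C_2\Big(\sum_{i\in I}f(Z_i)^2+\Delta_n\Big).$$

This event depends only on $I$ and $(Z_i)_{i\in I}$. Condition on these, suppose that $\mathcal E$ occurs and $|I^c|\ge n/8$, and fix such an $f$. The sum $\sum_{i\notin I}f(Z_i)^2\wedge4B^2$ has a mean $\nu$ that exceeds both $32B^2$ and twice the right side of (3.6). Its variance is at most $4B^2\nu$. By Chebyshev's inequality, (3.6) then fails with conditional probability at least $1/2$.

Since $|I^c|$ is binomial with parameters $n$ and $1/4$, we get $\mathbb P(\mathcal E)\le6n^{-2}+e^{-n/32}$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\int f^2\wedge4B^2\,d\mu\le C_2\big(\mathbb P_nf^2+\Delta_n/n\big)\quad\text{for all }f\in\mathcal G_n. \tag{3.7}$$

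*Step 4: the noise.* Fix $\tau>0$ and a bounded variable $\xi=\xi(Z,Y)$ with $\mathbb E[\xi|Z]=0$. We claim that

$$\sup_{f\in\mathcal G_n}|\mathbb P_n(\xi\,T_\tau f)|\to0\quad\text{almost surely.} \tag{3.8}$$

After truncation at $\tau$, each set in (a) or (b) has $L_1(\mathbb P_n)$ $\varepsilon$-entropy at most

$$C_{\varepsilon,\tau}\min\{N,\ A^2\log(e+N/A^2)\}.$$

The first bound is (3.5) for the squashing function $(\tau+T_\tau)/(2\tau)$. The second is Maurey's: averages of $s=\lceil16A^2/\varepsilon^2\rceil$ vertices of the $\ell_1$ ball form an $\varepsilon$-cover, and there are at most $\binom{2N+s}s$ of them.

In case (a), use the first bound if $KMB^2\le A^2$ and the second otherwise. In case (b), use the second. For each fixed $\varepsilon$, the $2\varepsilon$-entropy of $T_\tau\mathcal G_n$ is then $O(\Gamma_n)=o(n)$, uniformly in the sample.

For a class with values in an interval of length $b$, Pollard's inequality bounds the probability of a uniform deviation larger than $\varepsilon$ by $8\,\mathbb E\mathcal N_1(\varepsilon/8)\,e^{-n\varepsilon^2/(128b^2)}$, where $\mathcal N_1$ is the $L_1(\mathbb P_n)$ covering number (Györfi et al., 2002, Theorem 9.1). These bounds are summable here, which proves (3.8).

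*Step 5: conclusion.* Fix $\varepsilon>0$. Choose $\bar m\in\mathcal L$ and $\alpha>0$ with $\|m-\bar m\|_2+\|Y-T_\alpha Y\|_2\le\varepsilon$. Write $Y-\bar m(Z)=\xi+\zeta$, where $\xi=T_\alpha Y-\mathbb E[T_\alpha Y|Z]$. Then $|\xi|\le2\alpha$ and $\mathbb E\zeta^2\le\varepsilon^2$.

Put $f_n=m_n^\dagger-\bar m\in\mathcal G_n$ and $\tau=16\alpha$. By the definition of $m_n^\dagger$ and the inequality $|y-T_\tau y|\le y^2/\tau$,

$$\mathbb P_nf_n^2\le2\mathbb P_n\big((\xi+\zeta)f_n\big)+o(1)\le2\mathbb P_n(\xi\,T_\tau f_n)+\tfrac12\mathbb P_nf_n^2+4\mathbb P_n\zeta^2+o(1).$$

By (3.8) and the strong law of large numbers, $\limsup\mathbb P_nf_n^2\le8\varepsilon^2$ almost surely. For large $n$ we have $|m_n|\le3B/2$ and $|\bar m|\le B/2$, hence $|m_n-\bar m|\le|f_n|\wedge2B$. Now (3.7) gives $\limsup\int(m_n-m)^2d\mu\le C\varepsilon^2$ almost surely. Let $\varepsilon\to0$ along a sequence. □

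### 3.3 Proof of Theorem 2.2

Sufficiency follows from Theorem 2.1. For necessity we construct fields that vanish on the sample and are large on many unobserved points. This is the usual approach to lower bounds for consistent learners (see Auer and Ortner, 2007). Constants may now depend on $d$ and on the constants in the hypotheses, but not on $n$. Lemmas 3.5–3.7 concern large $n$, and they hold along any subsequence on which their hypotheses do.

*The squashing function.* As in Sontag (1992), we store binary words in the activation. Let $e_1e_2\dots$ be the concatenation of all nonempty binary words in order of length, with $e_1=1$. Every word of length $\tau$ occurs within the first $\tau2^{\tau+1}\le4^\tau$ letters.

Put $\varpi(k)=\varpi_1e_k/k^2$ for integers $k\ge1$ and $\varpi=0$ elsewhere, where $\varpi_1\ge1/2$ makes the sum equal to $1$. Let $\sigma(y)=\sum_{k\le y}\varpi(k)$. For a function $g$ on a finite set and a small enough $\eta>0$,

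$$\varpi(g)=\sigma(g)-\sigma(g-\eta),\qquad\text{and}\qquad\mathbf 1\{g=0\}=\varpi(1+\sqrt2g)/\varpi_1\ \text{ if $g$ is integer-valued.} \tag{3.9}$$

*Traps.* For $\mathcal F_n$, put $L=\max(L_n^a,L_n^b)$ and $L_0=\lfloor L/8\rfloor$. For $\tilde{\mathcal F}_n$, put $L_0=d+1$. In both cases $L_0\asymp D$. A *design* consists of:

- a finite set $\Omega$ and a number $q>0$;
- a space $W$ of functions on $\Omega$ that contains the constants, with $\dim W\le L_0$;
- at most $M/8$ *outer functions* $\Omega\to[-1,1]$.

A field on the design is a sum $\sum_{j\le K}c_j\sigma(g_j)$, where $g_j\in W$ and each $c_j$ is a combination of outer functions with coefficient $\ell_1$ norm at most $\rho$.

Declare the points of $\Omega$ *vacant* independently with probability $e^{-q}$. The design is a *trap of size $h$* if $q|\Omega|\le CBh$ and, with probability at least $c$, some field vanishes at all non-vacant points and has modulus at least $cB$ at $ch/q$ points or more.

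**Lemma 3.4** *Suppose that (2.2) holds for this $\sigma$, every basis, every choice of minimizers and every bounded distribution with $Y=0$. If traps of size $h_n$ exist along a subsequence, then $B^2h_n=o(n)$ along it.*

**Proof.** Otherwise, for some $\varepsilon>0$, we have $n':=B^2h_n/\varepsilon\ge n$ along a further subsequence. Give mass $q/(2n')$ to each point of the trap $\Omega_n$. The total mass of $\Omega_n$ is $O(1/B)$. Thin the subsequence so that these totals sum to at most $1$, and so that $M$ (and $L$, for $\mathcal F_n$) at least doubles at each step. Place the sets $\Omega_n$ in disjoint open balls within a bounded part of $\mathbb R^p$, and put the remaining mass at a point outside the balls. This defines the law of $T$. Let $Y=0$.

To define the basis, assign to the indices $l\equiv0\pmod3$ the members of any fixed basis. Extend the outer functions of $\Omega_n$ to continuous functions, bounded by $1$ and supported in its ball, and give them indices $l\equiv1\pmod 3$ in $(M/2,M]$.

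For $\mathcal F_n$, extend a rescaled basis of $W$ in the same way, use indices $l\equiv2\pmod 3$ in $(L/2,L]$, and let $X=(1,0,\dots,0)$. For $\tilde{\mathcal F}_n$, let the coordinates of $X$ on $\Omega_n$ be functions bounded by $1$ that span $W$ together with the constants, and let $X=0$ at the remaining point. Fill the unused indices arbitrarily. Each field on $\Omega_n$ is now the restriction of a member of the family that vanishes at all other atoms.

Let $P$ be an independent Poisson variable with mean $2n'$, and call a point vacant if it is not among $T_1,\dots,T_P$. Vacancies have the required law, and $\mathbb P(P\ge n)\to1$. With probability bounded away from zero, some member $f$ of the family therefore has zero empirical risk and satisfies

$$\int(T_\beta f)^2d\mu\ge cB^2h_n/n'=c\varepsilon.$$

Choosing such a minimizer whenever one exists contradicts (2.2). □

We shall twice use a consequence of Markov's inequality: if each of several trials succeeds with probability at least $1/2$, then at least a quarter of them succeed with probability at least $1/3$.

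The first trap accounts for the inner parameters. Its factor $\log K$ is analogous to the one in the VC dimension of threshold networks (Sakurai, 1993).

**Lemma 3.5** *If $\beta=O(\rho)$ and $L_0\ge3$, there is a trap of size $KD\log A$.*

**Proof.** Here $B=\beta$. Let $k=\lfloor K/2\rfloor$ and $q=1$, and use the single outer function $1$. Let $\Omega$ consist of $\lfloor L_0/3\rfloor$ copies of a grid in $\mathbb Z^2$, and let $W$ be the space of functions that are affine on each copy. We use the fields $\rho\sum_{j\le k}\varpi(g_j)$, for which the $g_j$ can be chosen separately on each copy.

It suffices to find $\tau\asymp\log A$ and a grid of at most $C\beta K\tau$ points with the following property. With probability at least $1/2$, such a field vanishes off the vacant points and is at least $\min(\beta,\rho)/2$ at $k\tau/4$ points or more. On copies where this fails, take $g_j=0$. Since $A=(K\beta)(\rho/\beta)$, one of two cases occurs.

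*Case 1: $\rho/\beta\ge\sqrt A$.* Take $\tau=\lfloor\log_{16}(\rho/\beta)\rfloor$ and the grid $[\tau]\times[k]$. The vacancy indicators of the $j$th row form a word $e_{z_j+1}\dots e_{z_j+\tau}$ with $z_j+\tau\le4^\tau$. Put $g_j(s,y)=z_j+s+\sqrt2(y-j)$. The field vanishes off the vacant points, and on them it is at least $\rho16^{-\tau}/2\ge\beta/2$. With probability tending to $1$, at least a quarter of the points are vacant.

*Case 2: $K\beta\ge\sqrt A$.* Take $P=\lceil K\beta\rceil$, $\tau=\lfloor\frac12\log P\rfloor$ and $Q=\lceil e^\tau\rceil$. The grid $[\tau]\times[2P]$ contains the $PQ$ lines $\{(s,as+b):s\in[\tau]\}$ with $a\in[Q]$ and $b\in[P]$.

Let $\nu$ be the number of entirely vacant lines, so that $\mathbb E\nu\ge P$. Parallel lines are disjoint, so $\nu$ is a sum of $Q$ binomial variables. Its standard deviation is therefore at most $Q\sqrt{Pe^{-\tau}}\le2P^{3/4}$.

Let $\Theta$ be the sum of $|\ell\cap\ell'|$ over ordered pairs of vacant lines, equal or not. A line meets at most $\tau Q$ others, each in one point. Hence

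$$\mathbb E\Theta\le PQ\big(\tau e^{-\tau}+\tau Qe^{1-2\tau}\big)\le13\tau P.$$

With probability at least $1/2$, we thus have $\nu\ge P/2$ and $\Theta\le52\tau P$. In that case, the union of $k$ vacant lines drawn independently and uniformly has expected size at least

$$k\tau-\frac{k^2\Theta}{2\nu^2}\ge k\tau\Big(1-\frac{104k}P\Big)\ge\frac{k\tau}2,$$

because $k/P\le1/\beta\to0$. Choose lines $(a_j,b_j)$ whose union is this large, and put $g_j(s,y)=1+\sqrt2(y-a_js-b_j)$. The field is at least $\rho/2$ on the union and zero elsewhere. □

For the outer parameters we need a form of Kashin's (1977) theorem. There is an absolute integer $\kappa$ such that, for every $v\ge1$, some $\kappa v\times v$ matrix $\Phi$ of signs satisfies

$$\operatorname{avg}_j|(\Phi a)_j|\ge\|a\|_2/4\qquad\text{for all }a\in\mathbb R^v. \tag{3.10}$$

Indeed, take random signs and a unit vector $a$. The variables $|(\Phi a)_j|$ are independent and subgaussian, with mean in $[3^{-1/2},1]$. Their average lies in $[1/2,2]$ except with probability $2e^{-c\kappa v}$. A union bound over a $1/10$-net of the sphere, of size at most $21^v$, gives (3.10).

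By Minkowski's inequality, a tensor product of $r+1$ such matrices satisfies (3.10) with $4^{r+1}$ in place of $4$. This tensorization is the one used by Indyk and Szarek (2010). By the Hahn–Banach theorem, every vector $f$ can then be written in terms of the rows $\phi_j$ of the product as

$$f=\operatorname{avg}_j\alpha_j\phi_j,\qquad\max_j|\alpha_j|\le4^{r+1}\|f\|_2. \tag{3.11}$$

**Lemma 3.6** *There is a trap*

*(a) of size $KM$, for either family, if $\beta^2M=O(\rho^2)$;*

*(b) of size $H(KM,A,B)/B^2$, for $\mathcal F_n$, if $\beta\le\rho\sqrt K$ and $\log K=O(\log D)$;*

*(c) of size $H(M,A,B)/B^2$, for either family, if $B^2M\ge A^{2+\delta}$.*

**Proof.** For (a), take $q=1$, $v'=\lfloor M/(8\kappa)\rfloor$ and $\Omega=[\lfloor K/2\rfloor]\times[v']$, with points $(y,z)$. Let $W$ be spanned by $1$ and $y$. The outer functions are the rows of a matrix (3.10), viewed as functions of $z$. Let $f$ be $c\beta$ times the indicator of the vacant set. By (3.11), $f(j,\cdot)$ has coefficient norm at most $4c\beta\sqrt M$, which is at most $\rho/2$ for small $c$. By (3.9), $f=\sum_jf(j,z)\mathbf 1\{y=j\}$ is a field. This proves (a).

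We treat (b) and (c) together. In case (b), put $k=K$, fix an integer $r$ with $K^{1/r}=o(D)$, and let $v=\lfloor(K/(2r+2))^{1/r}/\kappa\rfloor$. In case (c), put $k=v=1$ and $r=0$. Let $S=A^2/B^2$, $R=kM/S$ and $K_0=(\kappa v)^r$. In both cases

$$ck\le v^r\le k\le S,\qquad(2r+2)K_0\le K.$$

Given positive integers $\lambda,v'$ with $2^\lambda\kappa v'\le M/8$, let $\Omega=[\lambda]\times[v]^r\times[v']$, with points $(s,y,z)$. We call the set of points with a given $s$ a *layer*. Let $\Phi$ and $\Phi'$ be matrices (3.10) with $v$ and $v'$ columns. The outer functions are $\epsilon_s\Phi'(j',z)$, for $\epsilon\in\{\pm1\}^\lambda$ and $j'\in[\kappa v']$. Let $W$ be spanned by the constants and the indicators $\mathbf 1\{y_i=a\}$, so that $\dim W\le rv+1\le L_0$. We claim that, for some $c_1>0$,

$$\text{every }f\text{ with }F:=\max_s\|f(s,\cdot,\cdot)\|_2\le c_1A\text{ is a field.} \tag{3.12}$$

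This is a structured counterpart of the inclusion theorem for random polytopes of Litvak et al. (2005).

To prove it, put $\chi_j(y)=\prod_{i\le r}\Phi(j_i,y_i)$ for $j\in[\kappa v]^r$. Applying (3.11) on each layer gives

$$f(s,y,z)=\operatorname{avg}_{j,j'}\alpha_{jj'}(s)\,\chi_j(y)\,\Phi'(j',z),\qquad|\alpha_{jj'}(s)|\le4^{r+1}F.$$

Each vector $\alpha_{jj'}(\cdot)$ is $4^{r+1}F$ times a convex combination of sign vectors. Hence $f=\sum_jc_j\chi_j$, where each $c_j$ is a combination of outer functions of norm at most $CF/K_0$.

Next, $\chi_j=\sum_{b=0}^r(-1)^b\mathbf 1\{g_j=b\}$, where $g_j=\sum_i\mathbf 1\{\Phi(j_i,y_i)=-1\}\in W$. By (3.9), $\chi_j$ is a combination of $2r+2$ neurons with coefficients of modulus at most $2$. Split each neuron into $\lfloor K/((2r+2)K_0)\rfloor$ equal copies. This represents $f$ with at most $K$ neurons and outer weights of norm at most $CF/K$, which proves (3.12).

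Let $R_0$ be a large constant. If $R\le R_0$, take $\lambda=q=1$ and $v'=\lfloor M/(16\kappa)\rfloor$. Then $ckM\le|\Omega|\le R_0S$. By (3.12), $c_1R_0^{-1/2}B$ times the indicator of the vacant set is a field. We obtain a trap of size $kM\asymp H(kM,A,B)/B^2$.

If $R>R_0$, take

$$\lambda=\lfloor\tfrac12\log_2R\rfloor,\qquad q=\tfrac14\log(R\wedge B),\qquad v'=\lceil4Se^q/v^r\rceil.$$

Then $2^\lambda\kappa v'\le CR^{3/4}S/k=CMR^{-1/4}\le M/8$, as required. Each layer has between $4Se^q$ and $5Se^q$ points. By Chebyshev's inequality, it has at least $\lceil S\rceil$ vacant points with probability at least $1/2$. Let $f=c_1B/2$ on $\lceil S\rceil$ vacant points of each such layer, and $f=0$ elsewhere. By (3.12), $f$ is a field. Since $q|\Omega|\le5Bq\lambda S$, we obtain a trap of size $q\lambda S\asymp H(kM,A,B)/B^2$. □

**Lemma 3.7** *For $\mathcal F_n$, if $\beta\le\rho\sqrt K$ and $\log K=O(\log D)$, there is a trap of size $KD/\log^5K$.*

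**Proof.** Let $k=2^a$ be the largest power of $2$ below $c_2K/\log^4K$. Take $\lfloor L_0/(a+1)\rfloor$ copies of $\{0,1\}^a$, let $W$ be the space of functions that are affine on each copy, and use $q=1$ and the outer function $1$.

Let $f$ be the indicator of the vacant set. On each copy, its Walsh coefficients are multiples of $2^{-a}$ in $[-1,1]$, and their $\ell_1$ norm is at most $\sqrt k$. Expanding their moduli in binary gives $f=\sum_{i=0}^a2^{-i}f_i$. Here $f_i$ is a sum of $k_i=\lfloor k\wedge2^i\sqrt k\rfloor$ terms, each a signed Walsh character or zero. Each term equals $\sum_{b=0}^{a+1}(-1)^b\mathbf 1\{g=b\}$, where $g(y)$ is $\langle\xi,y\rangle$, $\langle\xi,y\rangle+1$ or $-1$, with $\xi\in\{0,1\}^a$.

By (3.9), $\beta f$ is thus a combination of neurons whose outer coefficients do not depend on the copy. For each $i$ there are $2(a+2)k_i$ of these coefficients, of modulus at most $2^{1-i}\beta$. Splitting them into coefficients of modulus at most $\rho$ uses at most

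$$2(a+2)(a+1)\big(k+2\sqrt{Kk}\big)$$

neurons, which is at most $K$ for small $c_2$. So $\beta f$ is a field. As $|\Omega|\asymp KD/\log^5K$, the lemma follows. □

We can now finish the proof of Theorem 2.2. Suppose that the parameters are admissible, so that Lemma 3.4 applies.

In case (i), $B=\beta\le\rho\sqrt K$ for large $n$. Lemmas 3.5 and 3.6(b) show that the first term of the minimum (2.1) is $o(n)$.

In case (ii), Lemmas 3.5 and 3.6(a) give $\beta^2K(M+D\log A)=o(n)$, and this quantity is at least $c\Gamma_n$.

In case (iii), put $R=B^2M/A^2$. Then $A^\delta\le R\le M\le R^{1+2/\delta}$ and $R\wedge B\ge B^{\delta\wedge1}$. Hence

$$\Gamma_n\le CA^2\log M\log B\le C'H(M,A,B),$$

and the right side is $o(n)$ by Lemma 3.6(c).

For the last assertion, the argument of case (i) gives $\Gamma_n=o(n)$ along the indices with $\beta\le\rho$. Consider the other indices. When $Y=0$, lowering the truncation level can only reduce the error. So Lemma 3.4 also applies with $\bar\beta=\beta\wedge\rho\sqrt K$ in place of $\beta$, and Lemmas 3.7 and 3.6(b) give

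$$\bar\beta^2KD=o(n\log^5A),\qquad H(KM,A,\bar\beta)=o(n).$$

As $A\le\bar\beta^2K$, the first relation implies $\log A=O(\log n)$. Where $\bar\beta=\beta$, the first term of (2.1) is therefore $o(n\log^6n)$. Elsewhere $\bar\beta^2K=A^2$ and $H(KM,A,\bar\beta)\ge A^2\log M$, so the second term is $o(n\log^7n)$. □
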